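# Optimal hierarchies of kernels for fractional variance functionals

Claude

*Autonomous unpublished manuscript*

**Summary.** When variance is measured by $\int K^2$, the Epanechnikov hierarchy is known to minimize the asymptotic mean squared error among kernels with a minimal number of sign changes. We study the same problem for the variance functional $\int|\xi|^{2s}|\hat K(\xi)|^2d\xi$, $s>-1/2$, which covers long-memory and antipersistent noise. For $-1/2<s\le 2$ and $0\le m\le p-2$ we find all optimal kernels of order $(m,p)$ with at most $p-2$ sign changes, and the optimal value. Up to scale, they belong to the hierarchy of the density proportional to $(1-x^2)_+^{s+1}$. This density is centred if $p-m$ is even, and shifted by a zero of a Gegenbauer polynomial if $p-m$ is odd. The bound $s\le2$ is exact: for $s>2$ the minimum is still attained, but at no order by these kernels.

*Mathematics Subject Classification (2020):* 62G05, 62G20, 33C45, 35R11

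## 1 Introduction

A smoothing example shows where our problem comes from. A function $f$ is observed in additive centred stationary noise with spectral density $\delta^2|\xi|^{2s}/2\pi$, where $s>-1/2$. We estimate $f^{(m)}(x)$ by integrating the observation against $h^{-m-1}K((\cdot-x)/h)$. Let $V_r$ be the space of polynomials of degree at most $r$, and write $\mu_j(K)=\int x^jK$. The kernel $K$ has order $(m,p)$, $0\le m\le p-2$, if $\mu_p(K)\ne0$ and

$$\forall S\in V_{p-1},\qquad \int SK=S^{(m)}(0).\tag{1.1}$$

If $f^{(p)}$ is bounded and continuous, the bias is $h^{p-m}\mu_p(K)f^{(p)}(x)/p!+o(h^{p-m})$. The variance is $\delta^2h^{-2m-2s-1}W_s(K)$, where

$$W_s(K)=\frac1{2\pi}\int|\xi|^{2s}|\hat K(\xi)|^2d\xi,\qquad \hat K(\xi)=\int e^{-ix\xi}K(x)\,dx .$$

When $f^{(p)}(x)\neq0$, the best $h$ makes the leading part of the mean squared error proportional to a fixed positive power of

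$$T_s(K)=W_s(K)^{p-m}\,|\mu_p(K)|^{2m+2s+1}.$$

White noise corresponds to $s=0$, and fractional Gaussian noise with Hurst index $H$ to $s=1/2-H$. For regression with such errors see Hall and Hart (1990) and Beran and Feng (2002). The value $s=1$ occurs in mode estimation. Positive values of $s$ also occur in deconvolution, where kernel choice and the usual side conditions are critically discussed by Delaigle and Hall (2006).

For $s=0$ and $p-m$ even, the optimal kernels were conjectured by Gasser et al. (1985). Berlinet (1993, Theorem 9) identified them with the hierarchy of the Epanechnikov density. His projection argument compares polynomial kernels on $[-1,1]$ that vanish at the ends and have the same $p^{\rm th}$ moment. Granovsky and Müller (1989) proved optimality among all square integrable kernels with $p-2$ sign changes. Some such restriction is needed, since with one more sign change the infimum is zero. The case $s=0$ was pursued by Granovsky et al. (1995) and Mammitzsch (2007), and we claim no novelty for it in either parity.

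Two further cases have been understood.

- If $s$ is a positive integer, $W_s(K)=W_0(K^{(s)})$. The case $s=0$ then applies, provided the minimal number of sign changes is imposed on $K^{(s)}$, which gives a smaller class of kernels; see Granovsky and Müller (1991). For $s=1$, $m=0$ and radial kernels in any dimension, Yamasaki and Tanaka (2023) treat all even orders under the condition on the derivative, and the orders 2 and 4 under the condition on $K$ itself.
- If $p=2$, the kernel is a density and the problem becomes convex once the scale is fixed. The function $(1-x^2)_+^{s+1}$ is known in this setting as the self-similar profile of the fractional porous medium equation for $s<0$ (Caffarelli and Vázquez 2011; Biler et al. 2015), and of a fractional thin film equation for $0<s<1$ (Segatti and Vázquez 2020).

For $p\ge3$ and non-integer $s$ the problem is both non-convex and non-local, and we know of no earlier solution. Berlinet proposed, as a general principle, that an optimal density should generate optimal kernels at every order. This suggests two questions:

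- Is the hierarchy of $K_0(x)\propto(1-x^2)_+^{s+1}$ optimal for $T_s$?
- What replaces it when $p-m$ is odd, so that a symmetric hierarchy contains no kernel of order $(m,p)$?

We answer both in the class of kernels of order $(m,p)$ with at most $p-2$ sign changes, finite $W_s$ and finite absolute $p^{\rm th}$ moment. No symmetry or support condition is imposed. Our main result, Theorem 3, states that **for $-1/2<s\le2$ the minimizers of $T_s$ are, up to scale, exactly the kernels of order $(m,p)$ in the hierarchies of $K_0(\cdot+t)$, where $t$ is a zero of smallest modulus of the Gegenbauer polynomial $C_{p-m-1}^{\,m+s+3/2}$**. In particular $t=0$ when $p-m$ is even. The minimum is given in closed form. Theorem 4 shows that for every $s>2$ these kernels fail to be optimal, at every order.

Section 2 introduces the candidates, Sect. 3 computes their values, and Sect. 4 proves that a minimizer exists. The main difficulty is to exclude gaps in the support of a minimizer. For $s=0$ this can be done by counting the zeros of the Lagrange multiplier polynomial, but that count is not available for a non-local functional. In Sect. 5 we replace it by a count of nodal domains for the extension of Caffarelli and Silvestre (2007), applied to $K$, $K'$ or $K''$ according to the value of $s$. The use of this extension to bound sign changes is borrowed from the work of Frank and Lenzmann (2013) on eigenfunctions. The regularity we need comes from perturbing a minimizer along the heat flow, as in Matthes et al. (2009). Section 6 draws the conclusions.

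## 2 Definition of admissible kernels and Gegenbauer hierarchies

We fix $s>-1/2$ and $0\le m\le p-2$, and put

$$\lambda=s+\tfrac12,\qquad n=p-2 .$$

We write $H^s$ for the Sobolev space on $\mathbb R$, $A^s$ for the Fourier multiplier $|\xi|^{2s}$, and $W_s(\cdot,\cdot)$ for the bilinear form of $W_s$. The function $(1-x^2)_+^s$ is zero outside $]-1,1[$, whatever the sign of $s$.

It is convenient to let a kernel be a finite signed measure, keeping the notation $\int\varphi K$. We use the following standard facts. If $W_s(K)<\infty$ then $K\in H^s$, since $\hat K$ is bounded. Such a $K$ has no atoms, and it is a function if $s\ge0$. The distribution $A^sK$ is smooth wherever $K$ is smooth. Off the support of $K$ it is a constant multiple, possibly zero, of $|x|^{-1-2s}*K$. For distributions supported in a fixed compact set, the $H^s$ norm dominates $W_s^{1/2}$ and each moment.

A *sign polynomial* of $K$ is a polynomial $P\neq0$, all of whose roots are real, such that $PK\ge0$. We say that $K$ has at most $n$ sign changes if it has a sign polynomial in $V_n$. For continuous $K$ this is the usual notion.

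Let $\mathcal N=\mathcal N_s(m,p)$ be the set of all $K$ that satisfy (1.1), have at most $n$ sign changes, and have $\int(1+|x|^p)|K|<\infty$ and $W_s(K)<\infty$. Our problem is

$$\text{(P)}\qquad\text{minimize } T_s(K)\ \text{ over } K\in\mathcal N .$$

The rescaled kernel $K_h=h^{-m-1}K(\cdot/h)$, $h>0$, stays in $\mathcal N$ and satisfies

$$W_s(K_h)=h^{-2m-2\lambda}W_s(K),\qquad \mu_p(K_h)=h^{p-m}\mu_p(K).\tag{2.1}$$

Hence $T_s$ is scale invariant.

**Lemma 1** (i) *Let $K\ne0$ be a signed measure without atoms, and let $P=\sum a_ix^i$ be a sign polynomial of $K$ with $\int(1+x^2)PK<\infty$. If $\int PK=P^{(m)}(0)$ and $\int xPK=(xP)^{(m)}(0)$, then*
$$\int x^2PK>(x^2P)^{(m)}(0).$$

(ii) *If $K\in\mathcal N$ and $P\in V_n$ is a sign polynomial of $K$, then $a_n\mu_p(K)>0$. Moreover $P$ has $n$ simple roots, and $K$ does not vanish identically on any component of $\{P\neq0\}$.*

*Proof.* (i) Put $a_i=0$ for $i<0$. The positive measure $PK$ is non-zero and has no atoms. So $a_m>0$, and the Cauchy–Schwarz inequality is strict:
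$$m!\,a_m\int x^2PK>(m!\,a_{m-1})^2\ge (m!)^2a_ma_{m-2}.$$
The last step follows from Newton's inequalities for polynomials with real roots. Since $(x^2P)^{(m)}(0)=m!\,a_{m-2}$, this proves (i).

(ii) By (1.1), $\int x^2PK=(x^2P)^{(m)}(0)+a_n\mu_p(K)$, so $a_n\mu_p(K)>0$. In particular no sign polynomial has degree less than $n$. A multiple root, or a component on which $K=0$, would allow us to delete roots and obtain such a polynomial. □

Thus every element of $\mathcal N$ has order $(m,p)$ and exactly $p-2$ sign changes.

Let $C_k^\lambda$ be the Gegenbauer polynomials, which are orthogonal for the weight $(1-x^2)_+^s$. The properties we use are in Szegő (1975, Sect. 4.7). Let $K_0$ be the density proportional to $(1-x^2)_+^{s+1}$. Its orthonormal polynomials $q_i$ are proportional to $(C^\lambda_{i+1})'=2\lambda C_i^{\lambda+1}$. For real $t$ put

$$G_t(x)=\sum_{i=m}^{p-1}q_i^{(m)}(t)\,q_i(x)\,K_0(x),\qquad K^t(x)=G_t(x+t).\tag{2.2}$$

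In the notation of Berlinet (1993), $K^t$ is the member $K_{p-1}^{(m)}$ of the hierarchy of $K_0(\cdot+t)$. Finally let

$$Y=\Gamma(\lambda)\,(C_p^\lambda)^{(m)}=2^m\Gamma(\lambda+m)\,C_{p-m}^{\lambda+m},\qquad \Theta=\{t:Y'(t)=0\}.$$

The set $\Theta$ consists of the $p-m-1$ zeros of $C_{p-m-1}^{\lambda+m+1}$, which are also the zeros of $q_{p-1}^{(m)}$. It is a symmetric subset of $]-1,1[$, and it contains $0$ exactly when $p-m$ is even. The next lemma is a special case of Berlinet's representation of kernels.

**Lemma 2** *Let $t\in\mathbb R$. A function $G=RK_0$ with $R\in V_n$, such that $G(\cdot+t)$ satisfies* (1.1), *exists if and only if $t\in\Theta$. In that case $G=G_t$.*

*Proof.* The condition is that $\int q_iRK_0=q_i^{(m)}(t)$ for $i\le p-1$. For $i\le n$ these equations determine $R$. For $i=p-1$ the left-hand side is zero. □

## 3 Computational aspects

Let $\varphi_k=(1-x^2)_+^sC_k^\lambda$. Its Fourier transform is $O(|\xi|^{-s-1})$, so $W_s(\varphi_k)<\infty$. In particular $K^t\in\mathcal N$ for $t\in\Theta$. We shall use the known relation

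$$A^s\varphi_k=\gamma_kC_k^\lambda\quad\text{on }]-1,1[,\qquad \gamma_k=\Gamma(k+2\lambda)/k!\,.\tag{3.1}$$

It is due to Pólya and Szegő (1931) for $-1/2<s<0$ and is trivial for $s=0$. For $s>0$ it is the one-dimensional case of the Jacobi polynomial formula of Dyda et al. (2017).

**Lemma 3** *Let $G,L\in H^s$ be integrable and supported in $[-1,1]$. Suppose that $A^sG=Q$ on $]-1,1[$, with $Q\in V_p$. Then $W_s(G,L)=\int QL$, and $G=(1-x^2)_+^sS$ for some $S\in V_p$.*

*Proof.* The identity holds for $L\in C_c^\infty(]-1,1[)$. A general $L$ is an $H^s$ limit of such functions, by contracting its support and mollifying.

By (3.1) there is a combination $\tilde G$ of $\varphi_0,\dots,\varphi_p$ with $A^s(G-\tilde G)=0$ on $]-1,1[$. The identity just proved gives $W_s(G-\tilde G)=0$. □

**Theorem 1** *Let $s>-1/2$ and $t\in\Theta$. Then*

$$\mu_p(K^t)=-\frac{p!\,(p+m+2\lambda)}{2^{p+1}\Gamma(p+\lambda+1)}\,Y(t),\qquad W_s(K^t)=\frac{4^{s-1}(p-m)^2(p+m+2\lambda)}{\pi(m+\lambda)(p+\lambda)}\,Y(t)^2 .$$

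*On $\Theta$, the value $T_s(K^t)$ is a strictly increasing function of $|t|$.*

*Proof.* Write $G=G_t$, $\mu=\mu_p(K^t)$, $W=W_s(G)$, $C=C_p^\lambda$ and $y=C^{(m)}(t)$. The leading coefficient and the squared norm of $C$ are
$$\ell=\frac{2^p\Gamma(p+\lambda)}{p!\,\Gamma(\lambda)},\qquad \int C\varphi_p=\frac{\pi2^{1-2\lambda}\gamma_p}{(p+\lambda)\Gamma(\lambda)^2}.$$
If $S\in V_p$ has coefficient $\alpha$ at $x^p$, then
$$\int SG=S^{(m)}(t)+\alpha\mu.\tag{3.2}$$

The polynomial $xC'+(p+2\lambda)C=(C^\lambda_{p+1})'$ is proportional to $q_p$, so its integral against $G$ is zero. Since $C^{(m+1)}(t)=0$, (3.2) gives
$$\ell\mu=-\frac{p+m+2\lambda}{2(p+\lambda)}\,y,\qquad \int CG=y+\ell\mu=\frac{p-m}{2(p+\lambda)}\,y .$$
The first equality is the formula for $\mu$.

The function $G$ is a combination of $\varphi_0,\dots,\varphi_p$. So $A^sG=Q\in V_p$ on $]-1,1[$, and the coefficient of $x^p$ in $Q$ is
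$$\kappa=\ell\gamma_p\int CG\Big/\int C\varphi_p .$$
An integration by parts on the Fourier side gives $W_s(G,(x-t)G')=(\lambda-1)W$. The boundary terms vanish because $\hat G=O(|\xi|^{-s-2})$. The function $(x-t)G'$ is also a combination of the $\varphi_k$, so Lemma 3 shows that the same quantity equals
$$\int Q\,(x-t)G'=-W-\int(x-t)Q'G .$$
Using (3.2) twice, we obtain
$$W=\int QG=Q^{(m)}(t)+\kappa\mu,\qquad -\lambda W=\int(x-t)Q'G=mQ^{(m)}(t)+p\kappa\mu .$$
Therefore $(m+\lambda)W=-(p-m)\kappa\mu$, and substitution gives the formula for $W$.

It follows that $T_s(K^t)$ is a positive constant times $|Y(t)|^{2p+2\lambda}$. We finish with Sonin's classical argument. Put $k=p-m$ and $\nu=m+\lambda>0$, so that $(1-x^2)Y''-(2\nu+1)xY'+k(k+2\nu)Y=0$. The even function
$$\Phi=Y^2+\frac{(1-x^2)Y'^2}{k(k+2\nu)}\qquad\text{has derivative}\qquad \Phi'=\frac{4\nu xY'^2}{k(k+2\nu)}.$$
So $\Phi$ increases strictly with $|x|$, and it equals $Y^2$ on $\Theta$. □

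*Examples.* At order $(0,2)$ the only candidate is $K_0$. At order $(0,3)$ the candidates are $(2+x/t)K_0(x+t)$ with $t=\pm(2s+5)^{-1/2}$. At order $(0,4)$ the best candidate is
$$K^0(x)=\frac{2s+5}{4(s+2)}\,\bigl(3-(2s+7)x^2\bigr)K_0(x).$$

## 4 Sequences of kernels

Put $J(K)=W_s(K)+2|\mu_p(K)|$. By (2.1), $\min_hJ(K_h)$ is a positive constant times $T_s(K)^{1/(p+m+2\lambda)}$. So the solutions of (P) are exactly the rescaled minimizers of $J$ on $\mathcal N$. To obtain one, we must prevent sign changes from escaping to infinity.

**Theorem 2** *Let $s>-1/2$. Every sequence $(K_k)_{k\ge1}$ in $\mathcal N$ with $J(K_k)$ bounded has a subsequence converging vaguely to some $K\in\mathcal N$, along which $J(K)\le\liminf J(K_k)$. In particular* (P) *has a solution.*

*Proof.* We argue by induction on $m$, for all $s$ and $p$ at once, and pass freely to subsequences. Choose sign polynomials $P_k\in V_n$ whose largest coefficient has modulus one. We may assume that $\mu_p(K_k)\to\beta$ and that $P_k\to P=\sum a_ix^i\ne0$. All roots of $P$ are real. By (1.1),
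$$\sup_k\int(1+x^2)|P_k||K_k|<\infty.\tag{4.1}$$

*Step 1. The masses $|K_k|$ are locally bounded.* Suppose first that $s<0$. A bounded interval splits into at most $n+1$ intervals $B$ on which $K_k$ has one sign. On each of them,
$$\Bigl|\int_BK_k\Bigr|^2\le W_s(K_k)\,W_{-s}(1_B)={\rm const}\cdot W_s(K_k)\,|B|^{1+2s}.$$

Now let $s\ge0$, and fix an integer $N\ge\max(s,1)$. The part of $K_k$ with frequencies $|\xi|>1$ is bounded in $L^2$. The remaining part has a uniformly bounded $N^{\rm th}$ derivative. Hence $K_k=S_k+r_k$, with $S_k\in V_{N-1}$ and $(r_k)$ bounded in $L^2_{\rm loc}$. Applying (4.1) on a compact interval free of roots of $P$ shows that $(S_k)$ is bounded.

*Step 2. Passing to the limit.* We may assume that $K_k\to K$ vaguely. Then $PK\ge0$, and $K$ is a finite measure by (4.1). For any finite measure $L$ and any integer $N\ge\max(s,1)$, Parseval's formula gives
$$W_s(L)^{1/2}=\sup\Bigl\{\int\chi^{(N)}L:\ \chi\in C_c^\infty,\ W_{N-s}(\chi)\le1\Bigr\}.$$
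So $W_s(K)\le\liminf W_s(K_k)$, and $K$ has no atoms. By (4.1) and (1.1),
$$\int PK=P^{(m)}(0),\quad \int xPK=(xP)^{(m)}(0),\quad \int x^2PK\le(x^2P)^{(m)}(0)+a_n\beta.\tag{4.2}$$

*Step 3. The limit is not zero.* Suppose that $m=0$. Let $D_k=\prod(1-x/z)$, the product being over the roots $z$ of $P_k$ that tend to infinity. Then $D_k\to1$ locally uniformly. The polynomials $P_k/D_k$ have the degree of $P$ and converge to $P$, so they are bounded away from zero outside a fixed compact set. By (4.1), $\int_{|x|>\rho}|D_kK_k|=O(\rho^{-2})$ uniformly in large $k$. Since $\int D_kK_k=D_k(0)=1$, we get $\int K=1$.

Suppose that $m\ge1$. The function $L_k(x)=\int_x^\infty K_k$ is continuous and vanishes at $\pm\infty$. It is monotone on each of $n+1$ intervals, so it has at most $n-1$ sign changes. Integration by parts gives
$$L_k\in\mathcal N_{s+1}(m-1,p-1),\qquad W_{s+1}(L_k)=W_s(K_k),\qquad \mu_{p-1}(L_k)=\mu_p(K_k)/p .$$
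By induction a subsequence converges to an integrable $L\ne0$. Hence $K=-L'\ne0$.

*Step 4. Conclusion.* Lemma 1(i) and (4.2) give $a_n\beta>0$. Thus $P$ has degree $n$, and (4.1) with Step 1 bounds $\int|x|^p|K_k|$. The moments of order less than $p$ therefore converge, and $K\in\mathcal N$. Finally, Lemma 1(ii) and (4.2) give $0<a_n\mu_p(K)\le a_n\beta$, so $|\mu_p(K)|\le|\beta|$. □

## 5 Properties of optimal kernels

In this section $K$ minimizes $J$ on $\mathcal N$.

### 5.1 Regularity and first order conditions

**Lemma 4** *Let $s>-1/2$. There is a polynomial $Q$ of degree $p$ such that $K$ and $u=A^sK-Q$ have the following properties, for every sign polynomial $P\in V_n$ of $K$.*

(a) *$K\in H^{s+1}$. In particular $K$ is continuous and vanishes at infinity, and $A^sK$ is the sum of an element of $H^{1-s}$ and a smooth function vanishing at infinity.*

(b) *$u=0$ on $\{K\ne0\}$.*

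(c) *$u\ge0$ on $\{P>0\}$, and $u\le0$ on $\{P<0\}$.*

(d) *If $K=0$ on an interval $[\alpha,\beta]$ containing a root of $P$, then $u=0$ on $]\alpha,\beta[$.*

(e) *If $s>1/2$, then $K\in C^1$ and $u=0$ on $\{K'\neq0\}$.*

*Proof.* No non-zero polynomial annihilates $K$. So there are $\chi_0,\dots,\chi_{p-1}\in C_c^\infty$ with $\mu_i(\chi_jK)=\delta_{ij}$ for $i,j<p$. Let $\omega$ be the sign of $\mu_p(K)$. Define $Q=-\omega x^p+\cdots$ by choosing its lower coefficients so that
$$W_s(K,\chi_jK)=\int Q\chi_jK,\qquad j<p.\tag{5.1}$$

Consider kernels $K+L_\tau$, $\tau\downarrow0$, with at most $n$ sign changes and finite absolute moments up to order $p$. Suppose that $\|L_\tau\|_{H^s}+W_s(L_\tau)\to0$ and that $\mu_i(L_\tau)=O(\tau)$ for $i\le p$. We claim that
$$\liminf_{\tau\downarrow0}\frac1\tau\Bigl[W_s(K+L_\tau)-W_s(K)-2\int QL_\tau\Bigr]\ge0.\tag{5.2}$$

The matrix $\bigl(\mu_i(\chi_j(K+L_\tau))\bigr)_{i,j<p}$ tends to the identity. Hence there are $\alpha_j=O(\tau)$ such that $\tilde K=(1+\sum\alpha_j\chi_j)(K+L_\tau)$ satisfies (1.1). For small $\tau$ the first factor is positive and $\mu_p(\tilde K)$ has sign $\omega$. So $\tilde K\in\mathcal N$, and
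$$0\le J(\tilde K)-J(K)=W_s(\tilde K)-W_s(K)-2\int Q(\tilde K-K).$$
The right-hand side differs from the bracket in (5.2) by
$$2\sum_j\alpha_j\Bigl[W_s\bigl(K+L_\tau,\chi_j(K+L_\tau)\bigr)-\int Q\chi_j(K+L_\tau)\Bigr]+O(\tau^2).$$
This is $o(\tau)$ by (5.1), which proves the claim.

(a) Let $K+L_\tau$ be the convolution of $K$ with the centred normal density of variance $\tau$. This convolution does not increase the number of sign changes (Karlin 1968), and it changes the moments up to order $p$ by $O(\tau)$. So (5.2) yields
$$\int(1-e^{-\tau\xi^2})|\xi|^{2s}|\hat K|^2d\xi=O(\tau).$$
By Fatou's lemma $K\in H^{s+1}$. The assertion on $A^sK$ follows by splitting frequencies at $|\xi|=1$.

For the remaining parts, note that (5.2) gives $\langle u,\psi\rangle\ge0$ whenever $\psi\in C_c^\infty$ and $K+\tau\psi$ has at most $n$ sign changes for small $\tau>0$. This proves (b) and (c).

(d) By Lemma 1(ii), $[\alpha,\beta]$ contains only one root. Moving this root to $\alpha$ or to $\beta$ gives two sign polynomials of $K$ with opposite signs on $]\alpha,\beta[$. Apply (c) to both.

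(e) We have $K\in C^1$ by (a). Suppose that $K'\ne0$ on a compact interval and that $\psi$ is supported in its interior. For small $\tau$, the functions $K\pm\tau\psi$ are strictly monotone there and have the same end values as $K$. So they have as many sign changes as $K$. □

### 5.2 Counting sign changes

The next lemma does not involve kernels. Let $0<\sigma\le1$, $v\in H^\sigma$, $R\in V_N$ and $g=A^\sigma v-R$. For $\varepsilon=\pm1$, call $x$ a *point of sign $\varepsilon$* in either of two cases:

- $x$ is a Lebesgue point of $v$ and $\varepsilon v(x)>0$;
- $v$ vanishes near $x$ and $\varepsilon g(x)<0$.

**Lemma 5** *Suppose that*
$$\varepsilon\langle g,\psi\rangle\le0\tag{5.3}$$
*for $\varepsilon=\pm1$, for every $c>0$, and for every compactly supported $\psi\in H^\sigma$ with $0\le\psi\le\min(1,(\varepsilon v-c)_+)$. Then an increasing sequence of points with alternating signs has at most $N+1$ terms.*

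*Proof.* Suppose that $x_0<\dots<x_{N+1}$ have alternating signs $\varepsilon_i$.

First let $\sigma=1$, so that $v$ is continuous and $g=-v''-R$. If $\varepsilon_iv(x_i)>0$, then (5.3) gives $\varepsilon_iv''\ge-\varepsilon_iR$ on the component of $\{\varepsilon_iv>0\}$ containing $x_i$. The function $\varepsilon_iv$ is positive there and tends to zero at both ends, so it is not convex. Hence $\varepsilon_iR>0$ somewhere in this component. If $v$ vanishes near $x_i$, then $\varepsilon_iR(x_i)>0$. In this way $R$ takes $N+2$ non-zero values of alternating signs, which is impossible.

Now let $\sigma<1$. On the half-plane $y>0$, let $U_0(\cdot,y)$ be the convolution of $v$ with the probability density proportional to $y^{2\sigma}(x^2+y^2)^{-\sigma-1/2}$. We recall its standard properties (Caffarelli and Silvestre 2007; see also Frank and Lenzmann 2013). There is a constant $d_\sigma>0$ such that:

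- $\iint y^{1-2\sigma}|\nabla U_0|^2<\infty$, and $U_0(x,y)\to v(x)$ as $y\downarrow0$ at Lebesgue points of $v$;
- $y^{-2\sigma}U_0(x,y)\to-\dfrac{d_\sigma}{2\sigma}A^\sigma v(x)$ as $y\downarrow 0$, if $v$ vanishes near $x$;
- every $\Psi$ of bounded support in the Sobolev space $H^1$ with weight $y^{1-2\sigma}$ has a trace $\psi\in H^\sigma$, which is its vertical limit almost everywhere, and $\iint y^{1-2\sigma}\nabla U_0\cdot\nabla\Psi=d_\sigma\langle A^\sigma v,\psi\rangle$.

Define the finite sum
$$Z(x,y)=\sum_{k\ge0}b_ky^{2\sigma+2k}R^{(2k)}(x),\qquad b_0=\frac{d_\sigma}{2\sigma},\quad b_k=-\frac{b_{k-1}}{4k(k+\sigma)} .$$
Then ${\rm div}(y^{1-2\sigma}\nabla Z)=0$, and $y^{1-2\sigma}\partial_yZ\to d_\sigma R$ as $y\downarrow0$. So $U=U_0+Z$ satisfies
$$\iint y^{1-2\sigma}\nabla U\cdot\nabla\Psi=d_\sigma\langle g,\psi\rangle.\tag{5.4}$$

For both kinds of points there is $y_0>0$ such that $\varepsilon_iU(x_i,y)>0$ for $0<y\le y_0$ and all $i$. Fix $0<c<\min_i|U(x_i,y_0)|$. Let $\Omega_i$ be the component of $\{\varepsilon_iU>c\}$ containing $(x_i,y_0)$.

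Each $\Omega_i$ is unbounded. Otherwise $\Psi=\min(1,\varepsilon_iU-c)\,1_{\Omega_i}$ would be admissible in (5.4), and its trace would be admissible in (5.3). Since $\nabla U\cdot\nabla\Psi=\varepsilon_i|\nabla\Psi|^2$, we would get $\nabla\Psi=0$. But $\Psi$ is non-zero and has bounded support.

Let $Mv$ be the Hardy–Littlewood maximal function of $v$. It belongs to $L^2$, and $|U_0(x,y)|\le{\rm const}\cdot Mv(x')$ whenever $|x-x'|\le y$ (Stein 1970). On the half-circle $x^2+y^2=\rho^2$ we have $\rho-|x|\le y$, so there
$$|U_0|\le{\rm const}\cdot\bigl(Mv(\rho)+Mv(-\rho)\bigr).$$
We can therefore choose a half-circle that encloses all the points $(x_i,y_0)$ and on which $|U_0|<c$.

Join $(x_i,0)$ vertically to $(x_i,y_0)$, and continue inside $\Omega_i$ until the half-circle is first met, at a point $e_i$. Then $\varepsilon_iU(e_i)>c$, so $\varepsilon_iZ(e_i)>0$. Consecutive paths are disjoint, because $U$ has opposite signs on them. Since they lie in the closed half-disc, $e_i$ is to the left of $e_{i+1}$. On the half-circle, however,
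$$y^{-2\sigma}Z=\sum_kb_k(\rho^2-x^2)^kR^{(2k)}(x)$$
is a polynomial in $x$ of degree at most $N$. It cannot take $N+2$ non-zero values of alternating signs. □

### 5.3 The support of an optimal kernel

Let $I$ be the smallest open interval containing $\{K\ne0\}$.

**Lemma 6** *If $-1/2<s\le2$, then $A^sK=Q$ on $I$, and $I$ is bounded.*

*Proof.* Fix a sign polynomial $P\in V_n$ of $K$. The letters (a)–(e) refer to Lemma 4. We apply Lemma 5 with the following data.

| range of $s$ | $v$ | $\sigma$ | $R$ | $g$ | $N$ |
|---|---|---|---|---|---|
| $-1/2<s\le0$ | $K$ | $s+1$ | $-Q''$ | $-u''$ | $n$ |
| $0<s\le1$ | $K'$ | $s$ | $Q'$ | $u'$ | $n+1$ |
| $1<s\le2$ | $K''$ | $s-1$ | $-Q$ | $-u$ | $n+2$ |

In each row $v\in H^\sigma$ by (a), and $g=A^\sigma v-R\in H^{-\sigma}_{\rm loc}$.

*Step 1. Condition* (5.3) *when $\sigma>1/2$.* Here $v$ is continuous, so $\psi$ has compact support in the open set $\{\varepsilon v>0\}$. By mollification it suffices to show that $\varepsilon g\le0$ on that set. In the first two rows $g=0$ there, by (b) and (e).

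In the third row, let $\varepsilon K''(x)>0$. If $K(x)\neq0$ or $K'(x)\ne0$, then $u=0$ near $x$. Otherwise $\varepsilon K>0$ on a punctured neighbourhood of $x$. Since the roots of $P$ are simple, $\varepsilon P(x)>0$, and (c) gives $\varepsilon u\ge0$ near $x$.

*Step 2. Condition* (5.3) *when $\sigma\le1/2$.* Only the last two rows occur. We use two facts about $H^\sigma$. Taking minima and positive parts preserves boundedness, and a bounded sequence that converges in $L^2$ converges weakly.

Points have zero capacity for $\sigma\le1/2$. That is, there are test functions $\eta_k\ge0$, equal to one near the roots of $P$, with $\eta_k\to0$ in $H^\sigma$. We may thus replace $\psi$ by $(\psi-\eta_k)_+$. After splitting it, we may assume that $\psi$ is supported in a compact interval $B$ on which $P\ne0$.

In the third row, if $\varepsilon P>0$ on $B$, then (5.3) follows from (c). In the remaining cases define, for small $h>0$,
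$$v_h(x)=\min\Bigl(\varepsilon\frac{K(x+h)-K(x)}h,\ \varepsilon\frac{K(x)-K(x-h)}h\Bigr)\qquad\text{(second row)},$$
$$v_h(x)=\varepsilon\,\frac{K(x+h)-2K(x)+K(x-h)}{h^2}\qquad\text{(third row, }\varepsilon P<0\text{ on }B).$$
These functions are continuous, are bounded in $H^\sigma$, and tend to $\varepsilon v$ in $L^2$. Since $PK\ge0$, we have $v_h\le0$ at every zero of $K$ in $B$.

Hence $\psi_h=\min(\psi,(v_h-c)_+)$ has compact support in $\{K\ne0\}$, and $\langle g,\psi_h\rangle=0$ by (b). As $\psi_h\to\psi$ weakly in $H^\sigma$, we get $\langle g,\psi\rangle=0$.

Lemma 5 therefore applies in all three rows.

*Step 3. The case $s\le0$.* By (a), $u$ is continuous, so by (b) it vanishes on the support of $K$. Let $]\alpha,\beta[$ be a bounded component of the complement of this support, and suppose that $u$ is not identically zero on it.

By (d), $[\alpha,\beta]$ lies in one component of $\{P\ne0\}$. Let $\varepsilon$ be the sign of $P$ there. This component contains points where $\varepsilon K>0$ on both sides of $[\alpha,\beta]$. By (c), $\varepsilon u\ge0$ on $[\alpha,\beta]$, and $u(\alpha)=u(\beta)=0$. So $\varepsilon u''(x)<0$ for some $x\in\,]\alpha,\beta[$, and $x$ is a point of sign $-\varepsilon$.

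By Lemma 1(ii), each of the other $n$ components of $\{P\neq0\}$ contains a point where $K\ne0$. Altogether we have $n+3$ points of alternating signs, contradicting Lemma 5. Hence $u=0$ on $I$.

*Step 4. The case $0<s\le1$.* Let $F$ be locally absolutely continuous and vanish at infinity. Each component of $\{F\ne0\}$ contains two Lebesgue points at which $F'$ has opposite signs. So $k$ components produce at least $k+1$ points at which the signs of $F'$ alternate.

Taking $F=K$, Lemma 5 shows that $\{K\neq0\}$ has at most $n+1$ components. There is thus exactly one in each component of $\{P\ne0\}$. The zeros of $K$ in $I$ form $n$ compact intervals, possibly reduced to points, and each contains a root of $P$. By (b) and (d), $u$ vanishes on $I$ outside a finite set. Since $u\in L^2_{\rm loc}$ by (a), it vanishes on $I$.

*Step 5. The case $1<s\le2$.* Taking $F=K'$, we find that $\{K'\ne0\}$ has at most $n+2$ components. Select $n+1$ components of $\{K\neq0\}$, and in each a point where $|K|$ is largest. These points are zeros of $K'$. Each has points with $K'\ne0$ on both sides of it, within its own component.

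Suppose that $K(x)=K'(x)=0$ for some $x\in I$. There are points with $K'\neq0$ on both sides of $x$, and between $x$ and each selected point. These $n+2$ zeros of $K'$ would then separate $n+3$ components of $\{K'\ne0\}$, which is impossible. So $K\ne0$ or $K'\ne0$ at every point of $I$, and $u=0$ on $I$ by (b) and (e).

*Step 6. The interval $I$ is bounded.* Take $\psi\in C_c^\infty$ with $\int\psi=1$. By (a), $(A^sK)*\psi$ vanishes at infinity, whereas $|Q*\psi|$ tends to infinity. So $A^sK=Q$ cannot hold on a half-line. □

## 6 The optimal hierarchies

### 6.1 Solution of the problem for $s\le2$

Let $t_*$ be the smallest non-negative zero of $C_{p-m-1}^{\,m+s+3/2}$. Thus $t_*=0$ if $p-m$ is even, and $t_*>0$ if $p-m$ is odd.

**Theorem 3** *Let $-1/2<s\le2$, $\lambda=s+1/2$ and $0\le m\le p-2$. Let $K$ satisfy* (1.1) *and have at most $p-2$ sign changes, with $\int(1+|x|^p)|K|<\infty$ and $W_s(K)<\infty$. Then*

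$$T_s(K)\ \ge\ \left[\frac{4^{s-1}(p-m)^2(p+m+2\lambda)}{\pi(m+\lambda)(p+\lambda)}\right]^{p-m}\left[\frac{p!\,(p+m+2\lambda)}{2^{p+1}\Gamma(p+\lambda+1)}\right]^{2m+2\lambda}|Y(t_*)|^{2p+2\lambda},$$

*where $Y=2^m\Gamma(\lambda+m)C_{p-m}^{\lambda+m}$. Equality holds if and only if $K$ is a rescaled version of one of the kernels $K^{t_*}$, $K^{-t_*}$ defined in* (2.2). *In particular, when $p-m$ is even the solution of* (P) *is unique up to scale, and it belongs to the hierarchy of $K_0\propto(1-x^2)_+^{s+1}$.*

*Proof.* By Theorem 2, (P) has a solution. Let $K$ be any solution, rescaled so as to minimize $J$. By Lemmas 4(a) and 6 we can write $K(x)=h^{-m-1}G(t+x/h)$ with $h>0$ and $t\in\mathbb R$. Here $G\in H^{s+1}$ is supported in $[-1,1]$, and $A^sG$ is a polynomial of degree $p$ on $]-1,1[$. Lemma 3 gives $G=(1-x^2)_+^sS$ with $S\in V_p$.

Choose a non-integer $\beta$ with $\max(s,0)<\beta<s+1/2$. By the Sobolev embedding, $G\in C^\beta(\mathbb R)$. Since $G$ vanishes outside $[-1,1]$, we have $G(x)=O((1-|x|)^\beta)$ near $\pm1$. Hence $S(\pm1)=0$, that is, $G=RK_0$ with $R\in V_n$.

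By Lemma 2, $t\in\Theta$ and $G=G_t$. All the kernels $K^{t}$, $t\in\Theta$, belong to $\mathcal N$, so Theorem 1 forces $|t|=t_*$. The same theorem gives the common value of $T_s$ at $K^{t_*}$ and $K^{-t_*}$. □

In particular a single density generates the best symmetric hierarchy at all orders simultaneously.

**Corollary.** *Let $-1/2<s\le2$ and let $p-m\geq 2$ be even. Let $L_0$ be a symmetric density with a finite moment of order $2p-2$. Let $L$ be the kernel of order $(m,p)$ in its hierarchy, and suppose that $W_s(L)<\infty$. Then $T_s(L)\ge T_s(K^0)$, with equality if and only if $L_0$ is a rescaled version of $K_0$.*

*Proof.* By parity, $L=SL_0$ with $S\in V_n$. So $L\in\mathcal N$ and Theorem 3 applies. In the case of equality, after rescaling, $SL_0=K^0=RK_0$ almost everywhere. By Lemma 1(ii), $R$ has $n$ simple roots in $]-1,1[$, and $S$ must change sign at each of them. So $S$ is proportional to $R$, and $L_0=K_0$. The converse follows from scale invariance. □

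The kernel $L$ is the equivalent kernel of local polynomial fitting of degree $p-1$ with weight $L_0$. For $s=0$ the corollary is the optimality of the Epanechnikov weight (Fan et al. 1997). For the criterion attached to fractional Gaussian noise with Hurst index $H\in\,]0,1[$, it shows that the best symmetric weight is $(1-x^2)_+^{3/2-H}$ whenever $p-m$ is even.

### 6.2 The limits of optimality

**Theorem 4** *Let $s>2$ and $0\le m\le p-2$. No solution of* (P) *has the form $((x-a)(b-x))_+^{s+1}R(x)$ with $a<b$ and $R\in V_n$. Consequently $\min_{\mathcal N}T_s<T_s(K^t)$ for every $t\in\Theta$.*

*Proof.* Suppose that such a kernel $K$ is a solution, and rescale it so that it minimizes $J$. By Lemma 1(ii), $R$ has $n$ simple roots in $]a,b[$. So $R$ is a sign polynomial of $K$, and $R(a)R(b)\ne0$.

By Lemma 4(c), $u$ has one sign near $a$ and one sign near $b$, so it is a measure near these points. Elsewhere $A^sK$ is smooth, and it is $O(|x|^{-1-2s})$ at infinity. Thus $A^sK$ is a finite measure, and $\hat K=O(|\xi|^{-2s})$.

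It follows that $K\in C^\beta(\mathbb R)$ for every non-integer $\beta\in\,]0,2s-1[$. Since $s>2$ we may take $\beta>s+1$. Then $K(x)=O((b-x)^\beta)$ as $x\uparrow b$, which contradicts $R(b)\ne0$. □

*Remark.* The bound $p-2$ on the number of sign changes cannot be raised, for any $s>-1/2$. For every real $t$, the kernel $K^t$ of (2.2) satisfies (1.1) and has at most $p-1$ sign changes. Since $\int q_pG_t=0$, its $p^{\rm th}$ moment is a non-zero constant times $q_p^{(m)}(t)$. As $t$ tends to a zero of $q_p^{(m)}$, the value $W_s(K^t)$ stays bounded and $T_s(K^t)$ tends to zero.
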